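# EXCEPTIONAL THRESHOLDS FOR LARGE DEVIATIONS OF VON MISES FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

The large deviation theorem of Hoadley and Stone requires the rate to be continuous at the threshold. For von Mises functionals with bounded kernel, the thresholds where this fails are shown to have a closure of measure zero. In degree two, on any range where the rate is bounded, their spacings $\ell$ have $\sum\ell\log^2(1/\ell)$ bounded. An example with a continuous kernel shows that this order is best possible. In higher degrees the bound is proved up to a factor $\{\log\log(1/\ell)\}^3$.

## 1. Introduction and summary

Stone (1974, Theorems 1 and 2), recovering the one-sample case of a result of Hoadley (1967), proved the following. *Let $P_n$ be the empirical measure of $n$ independent observations from a continuous distribution $P$ on the line, and let $T$ be uniformly continuous in the supremum metric on distribution functions. Put*

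$$I(Q)=\int\log(dQ/dP)\,dQ,\qquad I_r=\inf\{I(Q)\mid T(Q)\ge r\}.$$

*At each $r$ where $I_r$ is finite and continuous,*

$$P(T(P_n)\ge r)=\exp\{-nI_r+o(n)\}.\tag{1.1}$$

We ask how many thresholds the continuity condition can exclude. Call $r$ *exceptional* if $I_r<I_{r+}$. By monotonicity such $r$ are countable, but they may be dense in an interval. This happens if $T(F)$ is the Cantor function of $F(x_0)$, with $x_0$ a median of $P$.

Our subject is the von Mises functionals

$$T(Q)=\int h(x_1,\dots,x_m)\,dQ(x_1)\cdots dQ(x_m),\tag{1.2}$$

where $m\ge2$, the kernel $h$ is measurable and symmetric, $|h|\le1$, and $P$ is a distribution on an arbitrary space $X$. On the line, a continuous kernel of compact support is a uniform limit of step functions, so that $T$ is uniformly continuous and Stone's theorem applies.

Groeneboom, Oosterhoff and Ruymgaart (1979) weakened the hypothesis on $T$ but kept right continuity of $I_r$. The large deviation principle of Eichelsbacher and Schmock (2002) covers bounded measurable kernels, and again gives (1.1) at continuity points. Nikitin and Ponikarov (2001) obtained continuity just above $T(P)$ for non-degenerate and certain weakly degenerate kernels. Away from $T(P)$, we know of no earlier general restriction on the exceptional set beyond countability.

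*Additional notation.* $\mathscr E_a$ is the set of exceptional $r$ with $I_r\le a$. The Lebesgue measure of the $\varepsilon$-neighbourhood of a set $\mathscr S$ is $|\mathscr S|_\varepsilon$. We put $w_2(L)=1$, $w_m(L)=(\log L)^3$ for $m\ge3$, and

$$\Phi_m(\ell)=\ell L^2/w_m(L),\qquad L=\log(8/\ell),\quad 0<\ell\le2.$$

Section 2 gives the upper bound.

**THEOREM 1.** *Let $T$ have the form (1.2) and let $a<\infty$. If $r_0<\dots<r_N$ belong to $\mathscr E_a$, then*

$$\sum_{j=1}^N\Phi_m(r_j-r_{j-1})\le C,\tag{1.3}$$

*where $C$ depends only on $m$ and $a$.*

Applied to a maximal $\varepsilon$-separated subset, (1.3) gives $|\mathscr E_a|_\varepsilon=O(\varepsilon/\Phi_m(\varepsilon))$. For $m=2$ this is $O(1/\log^2\varepsilon)$. In every degree it follows that the exceptional set is nowhere dense, with closure of measure zero.

Section 3 gives the matching example, in which (1.1) itself fails.

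**THEOREM 2.** *Let $\omega>0$ satisfy $\omega(\ell)\to\infty$ as $\ell\to0$. There exist a continuous distribution $P$ on the line, a continuous kernel of compact support as in (1.2) with $m=2$, and a set $\mathscr S\subset\mathscr E_1$ such that*

(i) *$n^{-1}\log P(T(P_n)\ge r)$ has no limit for any $r\in\mathscr S$;*

(ii) *the sums $\sum_j\Phi_2(r_j-r_{j-1})\,\omega(r_j-r_{j-1})$, over $r_0<\dots<r_N$ in $\mathscr S$, are unbounded;*

(iii) *$\limsup_{\varepsilon\to0}|\mathscr S|_\varepsilon\,\omega(\varepsilon)\log^2\varepsilon=\infty$.*

A functional of degree two also has every higher degree. The critical power of the logarithm is therefore 2 for all $m\ge2$.

## 2. Proof of Theorem 1

We may take $a\ge1$. In this section the constants $C$, and the meaning of "small", depend only on $m$ and $a$. Write $K(Q,S)=\int\log(dQ/dS)\,dQ$, and let $\|Q-S\|$ be the $L^1$ distance. A measure placed in an argument of $h$ is integrated out, and exponents denote repetition, so that $T(Q)=h(Q^m)$.

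Fix $r\in\mathscr E_a$. The infimum $I_r$ is attained. Indeed, the densities of a minimising sequence are uniformly integrable, so a subsequence converges weakly in $L^1(P)$. Its $m$-fold products converge weakly too, being uniformly integrable and convergent on rectangles, and $I$ is weakly lower semicontinuous. Choose a minimiser $Q=Q_r$ and put

$$A=\{dQ/dP>0\},\quad R=P(\cdot\mid A),\quad d(x)=r-h(x,Q^{m-1}),\quad H(x,y)=h(x,y,Q^{m-2}).$$

These objects carry the subscript $r$ when necessary. They have three properties:

(P1) $T(Q)=r$ and $P(A)\ge e^{-a}$;

(P2) $d\ge0$ almost everywhere $(P)$, and $d=0$ almost everywhere on $A$;

(P3) for almost all $(y_1,\dots,y_n)\in A^n$, the matrix with diagonal entries 2 and other entries $1-H(y_i,y_j)$ is non-negative definite.

To see this, note that $T(Q')\le r$ whenever $I(Q')<I_{r+}$. Together with $I(Q)\ge-\log P(A)$, this gives (P1). Differentiating $T$ from $Q$ towards any distribution of bounded density gives $d\ge0$. Since $\int d\,dQ=0$, (P2) follows.

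Perturbing $Q$ to $(1+\varepsilon f)Q$ now gives $H(fQ,fQ)\le0$ for bounded $f$ with $\int f\,dQ=0$. Since $H(\cdot,Q)=r\le1$ almost everywhere on $A$, the kernel $1-H$ is non-negative definite on $L^2(Q)$. Its averages over the rectangles of a finite partition are non-negative definite and bounded by 2, so they have property (P3). Martingale convergence along suitable partitions gives (P3) for $1-H$.

Let $\ell$ be small, and put $\lambda=\log(1/\ell)$ and $\eta=\ell^{1/5}$. Let $1/\lambda\le g\le1$. Call $r\in\mathscr E_a$ *slow* if

$$I_r-I_{r-\ell}\le\ell\lambda/(4mg).\tag{2.1}$$

We shall show that the slow thresholds lie in a few short intervals. Every other threshold accounts for a definite part of the total increase of $I_r$.

**LEMMA 2.1.** *If $r$ is slow, then $\|Q-R\|\le\eta$ and $P(A^c\cap\{d\le g\})\le\eta$.*

PROOF. Put $S=P(\cdot\mid d\le g)$, $z=S(A^c)$ and $Q'=(1-\varepsilon)Q+\varepsilon S$. Taylor's formula and (P2) give

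$$T(Q')\ge r-m\varepsilon gz-2m^2\varepsilon^2.$$

For measures carried by $\{d\le g\}$, the functions $I$ and $K(\cdot,S)$ differ by a constant. Using convexity of $x\log x$ on $A$, and $dQ'/dS=\varepsilon$ off $A$, we get

$$I(Q)-I(Q')\ge\varepsilon K(Q,S)+\varepsilon z\log(1/\varepsilon).$$

Take $\varepsilon=\min\{\ell/(2mgz),\ \ell^{1/2}/(2m)\}$, so that $T(Q')\ge r-\ell$. If the first term were the minimum, (2.1) would fail. Hence the second is, and (2.1) gives $2K(Q,S)\le\ell^{1/2}\lambda^2$. By Pinsker's inequality,

$$\|S-R\|=2z\le\|Q-S\|\le\ell^{1/4}\lambda\le\eta/2.$$

Both assertions follow. ∎

Let $\mathscr J$ be a non-empty set of slow thresholds, any two at least $\ell^{1/6}$ apart. Draw $J$ uniformly from $\mathscr J$ and, given $J$, draw $x_1,x_2,\dots$ independently from $R_J$. Conditionally on $x_1,\dots,x_t$, let $\bar R_t$ be the law of $x_{t+1}$, let $\Pi_t$ be the law of $(x_{t+1},x_{t+2})$, and let $J_t$ be an independent copy of $J$. By (P1), $R_J$ and $\bar R_t$ have densities at most $e^a$. Define

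$$U_t=E\,K(R_J,\bar R_t),\qquad V_t=E\,\bar R_t(A_J^c),\qquad\Lambda_t=E\,h(R_J^{m-1},R_J-\bar R_t).$$

Thus $U_t$ is the conditional mutual information of $J$ and $x_{t+1}$, given $x_1,\dots,x_t$. By the chain rule,

$$U_t-U_{t+1}=E\,K(\Pi_t,\bar R_t\times\bar R_t)\ge0.\tag{2.2}$$

Also $U_0\le E\,I(R_J)\le a$.

**LEMMA 2.2.** *For $t\ge0$ and $0<\theta\le\frac12$,*

$$gV_t\le\Lambda_t+C\eta,\tag{2.3}$$

$$U_t\le\{a+\log(1/\theta)\}V_t+2\theta,\tag{2.4}$$

$$g\Pr(J_t\ne J)\le CV_t.\tag{2.5}$$

PROOF. Replacing $R_J^{m-1}$ by $Q_J^{m-1}$ changes $\Lambda_t$ by at most $2m\eta$ and turns it into $E\int d_J\,d\bar R_t$. By Lemma 2.1 this is at least $g(V_t-e^a\eta)$, which proves (2.3).

Put $S=(1-\theta)R_{J_t}+\theta P$. The conditional mean $\bar R_t$ minimises the conditional expectation of $K(R_J,\cdot)$, so $U_t\le E\,K(R_J,S)$. Bounding $dS/dP$ from below on $A_{J_t}$ and on its complement gives

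$$K(R_J,S)\le\log\{P(A_{J_t})/P(A_J)\}+2\theta+\{a+\log(1/\theta)\}R_J(A_{J_t}^c).$$

The pair $(J,J_t)$ is exchangeable, so taking expectations gives (2.4).

For distinct $r,r'\in\mathscr J$, put $\delta=P(A_r\triangle A_{r'})$. Then

$$|r-r'|+\sup|d_r-d_{r'}|\le C\|Q_r-Q_{r'}\|\le C(\delta+\eta).$$

Since $|r-r'|\ge\ell^{1/6}$, we have $\delta>2\eta$. By Lemma 2.1 there is then a point at which one of $d_r,d_{r'}$ vanishes and the other exceeds $g$. Hence $g\le C\delta$. Finally $V_t\ge\frac12E\,P(A_J\triangle A_{J_t})$, which gives (2.5). ∎

For a bounded kernel $N$ on $X^2$ determined by $x_1,\dots,x_t$, write

$$[N]_t=E\int N\,d(\Pi_t-\bar R_t\times\bar R_t).$$

If $N(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\phi$ taking values in a Hilbert space, then

$$[N]_t=E\,\Big|\int\phi\,d(R_J-\bar R_t)\Big|^2\ge0.\tag{2.6}$$

Any two densities satisfy $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\int p\log(p/q)$. For general $N$, Schwarz's inequality and (2.2) therefore give

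$$|[N]_t|\le2\{(U_t-U_{t+1})\,E\,N(x_{t+1},x_{t+2})^2\}^{1/2}+(U_t-U_{t+1})\sup|N|.\tag{2.7}$$

**LEMMA 2.3.** *Let $G$ be a symmetric kernel determined by $x_1,\dots,x_s$, with $|G|\le b$. Let $\Gamma_t$ be the matrix with diagonal entries $b$ and other entries $G(x_i,x_j)$, $s<i,j\le t$. If $n\ge2$ and $\Gamma_{s+n}$ is positive definite with probability at least $1-1/n$, then*

$$-\sum_{t=s}^{s+n-2}[G]_t\le Cb\,U_s^{1/2}.$$

PROOF. Put $\phi_t(x)=\Gamma_t^{-1/2}(G(x,x_i))_{s<i\le t}$ if $\Gamma_t$ is positive definite and this vector has squared length at most $b$. Otherwise, and for $t=s$, put $\phi_t(x)=0$. Let

$$N_t(x,y)=G(x,y)-\langle\phi_t(x),\phi_t(y)\rangle.$$

Then $|N_t|\le2b$, and $-[G]_t\le-[N_t]_t$ by (2.6).

When $\Gamma_{s+n}$ is positive definite, it is the Gram matrix of vectors $v_{s+1},\dots,v_{s+n}$ of squared length $b$. For $i>t$, the vector $\phi_t(x_i)$ represents the projection of $v_i$ on the span of $v_{s+1},\dots,v_t$. Hence

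$$N_t(x_{t+1},x_{s+n})=\langle v'_{t+1},v_{s+n}\rangle,$$

where the $v'_i$ are the Gram–Schmidt residuals. These are orthogonal, with squared length at most $b$, so Bessel's inequality gives $\sum_tN_t(x_{t+1},x_{s+n})^2\le b^2$. On the complementary event the sum is at most $4nb^2$.

By exchangeability, $\sum_tE\,N_t(x_{t+1},x_{t+2})^2\le5b^2$. Summing (2.7) and applying Schwarz's inequality bounds the required sum by $2\sqrt5\,bU_s^{1/2}+2bU_s$. Since $U_s\le a$, this suffices. ∎

For $m=2$ we have $\Lambda_t=-[1-h]_t$, and (P3) allows $G=1-h$, $b=3$. Thus

$$\sum_{t=s}^{s'}\Lambda_t\le CU_s^{1/2}\qquad(m=2,\ s\le s').\tag{2.8}$$

For $m\ge3$ the kernel in (P3) depends on $J$ and must be estimated. We use a matrix inequality. If $Y_k$ are independent symmetric matrices of order $q$, with mean zero and operator norm at most 1, then

$$\sum Y_k\preceq\sum EY_k^2+u\,\mathrm{Id}\quad\text{with probability at least }1-qe^{-u}.\tag{2.9}$$

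To obtain it, iterate the inequality $E\operatorname{tr}e^{B+Y}\le\operatorname{tr}\exp(B+\log Ee^Y)$, valid for fixed symmetric $B$ (Tropp (2012), Corollary 3.3). Then use $\log Ee^{Y_k}\preceq EY_k^2$ and Markov's inequality.

**LEMMA 2.4.** *For every $m\ge2$ and $2\le n\le\lambda^3$,*

$$\sum_{t=(m-1)n}^{mn-2}\Lambda_t\le C\log n.$$

PROOF. By (2.8) we may assume $m\ge3$. Put $s=(m-1)n$. Let $\nu$ be the empirical measure of $x_1,\dots,x_n$, and group $x_{n+1},\dots,x_s$ into $z_1,\dots,z_n\in X^{m-2}$. Define

$$\hat H(x,y)=h(x,y,\nu^{m-2}),\qquad\tilde H(x,y)=n^{-1}\sum_kh(x,y,z_k),$$

$$M(x,y)=\iint h(x,v,z)h(y,v,z)\,d\nu(v)\,dP^{m-2}(z).$$

*Linearisation.* Given $J$, the integral of a function bounded by 1 against $(\nu-R_J)^i$ has mean square at most $Cn^{-i}$ for $i\le m$. This is because, in the expanded square, every term containing some observation exactly once has mean zero. Now

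$$h(y,R_J^{m-1})-h(y,\nu^{m-1})-(m-1)\hat H(y,R_J-\nu)$$

is a linear combination of such integrals with $i\ge2$. Its mean absolute value is therefore at most $C/n$ for each $y$.

Integrate this expression against $R_J-\bar R_t$, whose density is bounded by $e^a$. Functions of $y$ determined by $\nu$ contribute zero in expectation. Hence, for $t\ge s$,

$$\Lambda_t\le(m-1)[\hat H]_t+C/n.\tag{2.10}$$

At each pair of points, both $\hat H$ and $\tilde H$ estimate $H^*=h(\cdot,\cdot,R_J^{m-2})$ with mean square error at most $C/n$. By (2.7), summing over the range in the lemma,

$$\sum_t|[\hat H-\tilde H]_t|\le C.\tag{2.11}$$

The kernel $M$ has the form in (2.6), with $|\phi|\le1$. The conditional mean of $\int\phi\,dR_J$ is at least as accurate as the average of $\phi(x_{s+1}),\dots,\phi(x_t)$. So $[M]_t\le\min\{1,1/(t-s)\}$, and

$$\sum_t[M]_t\le C\log n.\tag{2.12}$$

*Definiteness.* Put $y_i=x_{s+i}$ for $1\le i\le n$, and use bold type for the matrix of a kernel at these points. Let $u=\log(3n^2)$, and define

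$$B(v)_{ij}=n^{-1}\int h(y_i,v,z)h(y_j,v,z)\,dP^{m-2}(z).$$

Then $\sum_{l\le n}B(x_l)=\mathbf M$. Given $J$ and the $y_i$, apply (2.9) to the matrices $(h(y_i,y_j,z_k))_{ij}$, centred and divided by $2n$. Since $R_J\le e^aP$, we obtain

$$\tilde{\mathbf H}-\mathbf H^*\preceq e^{am}\sum_lB(y_l)+2u\,\mathrm{Id},\tag{2.13}$$

except with probability $ne^{-u}$.

Next extend $B(v)$, by the same formula, to a matrix indexed by all $2n$ points $x_l,y_l$. Then $0\preceq B(v)\preceq2\,\mathrm{Id}$. Condition on $J$ and the unordered pairs $\{x_l,y_l\}$, and fix an ordering of the $2n$ points. The matrices $Y_l=\{B(y_l)-B(x_l)\}/8$ are then independent with mean zero, and $Y_l^2\preceq\{B(y_l)+B(x_l)\}/16$. Applying (2.9) and restricting to the original indices gives

$$\sum_lB(y_l)\preceq3\mathbf M+16u\,\mathrm{Id},\tag{2.14}$$

except with probability $2ne^{-u}$.

The operator norm of $\mathbf H^*-\mathbf H_J$ is at most $mn\eta\le m$. By (P3), (2.13) and (2.14), Lemma 2.3 therefore applies to

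$$G=1-\tilde H+3e^{am}M$$

with $b=C\log n$. Since $[\tilde H]_t=-[G]_t+3e^{am}[M]_t$, its conclusion and (2.10)–(2.12) prove the lemma. ∎

**LEMMA 2.5.** *There is a constant $C_0\ge1$, depending only on $m$ and $a$, such that $\log\#\mathscr J\le C_0w_m(\lambda)/g$.*

PROOF. By Lemma 2.4 and (2.3), for each $2\le n\le\lambda^3$ there is a time $t<mn$ with

$$V_t\le C(\log n)/(gn).\tag{2.15}$$

Take $n=n_*=\lfloor\lambda^3\rfloor$. Since $g\ge1/\lambda$, (2.5) gives $\Pr(J_t\ne J)\le\frac12$ at the corresponding time. Fano's inequality now yields

$$\log\#\mathscr J\le2\log2+2\sum_{t<mn_*}U_t.\tag{2.16}$$

Use (2.15), the monotonicity of $U_t$, and (2.4) with $\theta=1/n$. This gives $U_{mn}\le C(\log n)^2/(gn)$. The sum in (2.16) is thus at most $C(\log\lambda)^3/g$, which settles $m\ge3$.

Let $m=2$. The terms with $U_t\le1/n_*$ contribute at most 2. Group the others according to the integer $i\ge0$ for which $a2^{-i-1}<U_t\le a2^{-i}$. Only $i\le C\log\lambda$ occur, and each group is an interval of times.

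In group $i$, (2.4) with $\theta=2^{-i-3}$ gives $U_t\le C(i+1)V_t$. By (2.3) and (2.8), the group contributes at most

$$C(i+1)(2^{-i/2}+n_*\eta)/g.$$

These bounds sum to at most $C/g$. ∎

To finish the proof of Theorem 1, let $\ell$ run through the small powers of $\frac12$, and take $g=12C_0w_m(\lambda)/\lambda$. With $\mathscr J$ maximal, Lemma 2.5 shows that the slow thresholds lie in at most $\ell^{-1/12}$ intervals of length $2\ell^{1/6}$.

Consider the spacings with $\ell\le r_j-r_{j-1}<2\ell$. Those with $r_j$ slow have total length at most $4\ell^{1/12}$. They contribute at most $C\ell^{1/12}\lambda^2$ to (1.3), and this is summable over $\ell$. For each of the others, the failure of (2.1) gives

$$\Phi_m(r_j-r_{j-1})\le C(I_{r_j}-I_{r_{j-1}}).$$

Over all $\ell$, these terms sum to at most $Ca$. The spacings that are not small contribute at most $C$, because $\mathscr E_a\subset[-1,1]$. ∎

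## 3. Proof of Theorem 2

For a finite partition $D$, let $I(Q,D)$ denote, as in Stone's paper, the information computed from the masses of its classes. We first construct finitely many exceptional thresholds.

Divide the space into sets $W,Y,Z$ of positive probability, where $c=P(W)\ge\frac12$ and $\delta=P(Y)$ are rational. Constants $C$ may now depend on $c$ and $\delta$. Let $k$ be large, and put

$$b_j=2^{-j}\ \ (1\le j\le k),\qquad b_j=1\ \ (k<j\le2k),\qquad p=\delta/(5k+1-2^{-k}).$$

Divide $Y$ into cells $Y_{j0},Y_{j1}$ of probabilities $p$ and $p(1+b_j)$, for $j\le2k$. With $W$ and $Z$ they form a partition $D$. For $\sigma\in\{0,1\}^{2k}$, put

$$A_\sigma=W\cup\bigcup_jY_{j\sigma_j},\qquad s_\sigma=P(A_\sigma),\qquad R_\sigma=P(\cdot\mid A_\sigma).$$

The values of $s_\sigma$ form an arithmetic progression with $(k+1)2^k$ terms, first term $c+2kp$ and difference $\Delta=p2^{-k}$.

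Given $Q$, let $q$ be the step function equal on each class to its $Q$-mass divided by its $P$-mass. Denote its values on $W,Y_{j0},Y_{j1}$ by $y,y_{j0},y_{j1}$. With $0<\theta\le1$ to be chosen, put

$$\tau=\theta/k^2,\qquad\gamma=2kp^2/c^2-\tau/c,\qquad\xi_j=(y_{j0}+y_{j1}-y)^2+y_{j0}y_{j1},$$

$$\Psi(Q)=\gamma\,Q(W\cup Y)^2+\tau\int_{W\cup Y}q^2\,dP-p^2\sum_j\xi_j.$$

Both $p$ and $\gamma$ are positive and of exact order $1/k$. The functional $\Psi$ is a quadratic form in the masses of the classes, and for large $k$ its symmetric kernel is bounded by 2. By the choice of $\gamma$, that kernel vanishes unless one argument lies in $Y$. Hence

$$|\Psi(Q)|\le4Q(Y),\qquad\Psi(R_\sigma)=\gamma+\tau/s_\sigma.\tag{3.1}$$

**LEMMA 3.1.** *There is a $\theta$, depending only on $c$ and $\delta$, for which the following holds for all large $k$. Let $s$ be a term of the progression, and suppose that*

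$$\Psi(Q)\ge\gamma+\tau/s,\qquad I(Q,D)<-\log s+\Delta/2.$$

*Then $Q$ agrees on $D$ with some $R_\sigma$ having $s_\sigma=s$.*

PROOF. Let $\sigma_j$ index the larger of $y_{j0},y_{j1}$. Write the larger as $y+e_j$ and the smaller as $u_j$. From $\xi_j=(e_j+u_j)^2+(y+e_j)u_j$ we get

$$u_j^2\le\xi_j,\qquad e_j^2\le2\xi_j,\qquad yu_j\le3\xi_j.$$

Put $v=Q(Z)+p\sum\xi_j$. Schwarz's inequality gives $p\sum(|e_j|+u_j)\le Cv^{1/2}$. As $Q$ has total mass one, it follows that $|1-s_\sigma y|\le Cv^{1/2}$. Using also $u_j\le yu_j+|1-s_\sigma y|u_j$, we obtain

$$Q(A_\sigma^c)\le Cv,\qquad\int_{A_\sigma}(q-1/s_\sigma)^2\,dP\le Cv,\qquad\int_{Y\setminus A_\sigma}q^2\,dP\le2v.$$

In particular $\int_{W\cup Y}q^2\,dP\le1/s_\sigma+Cv$. Since $Q(W\cup Y)^2\le1-Q(Z)$, for large $k$ we have

$$\Psi(Q)\le\gamma+\tau/s_\sigma+C\tau v-\min(p,\gamma)v\le\gamma+\tau/s_\sigma-v/(Ck).$$

The first hypothesis therefore implies $\zeta=s-s_\sigma\ge0$ and $v\le C\theta\zeta/k$. These constants do not depend on $\theta$, so we can fix $\theta$ to ensure $kQ(A_\sigma^c)\le\zeta/4$.

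If $\zeta=0$, then $v=0$ and $Q$ agrees with $R_\sigma$ on $D$. Otherwise $\zeta\ge\Delta\ge4e^{-k}$ for large $k$. Apply the inequality $I(Q,D)\ge\int f\,dQ-\log\int e^f\,dP$, with $f=0$ on $A_\sigma$ and $f=-k$ elsewhere. It gives

$$I(Q,D)\ge-\zeta/4-\log(s-3\zeta/4)\ge-\log s+\zeta/2,$$

contrary to the second hypothesis. ∎

We now combine infinitely many such constructions. Take increasing sets $W_i$ and disjoint sets $Y_i$, all $Y_i$ lying outside $\bigcup W_i$, with probabilities

$$c_i=\tfrac78-2^{-i-1},\qquad\delta_i=2^{-i-3}\qquad(i\ge1).$$

These exhaust the probability, and $c_i+\delta_i<c_{i+1}$. Put $Z_i=(W_i\cup Y_i)^c$. Let $\Psi_i$ and $D^i$ come from the construction above with $k=k_i$, and define

$$T=\sum_iT_i,\qquad T_i(Q)=\beta_i\{\Psi_i(Q)-4M_iQ(Y_i)Q(Z_i)\}.$$

The thresholds of stage $i$ are the numbers $\beta_i(\gamma+\tau/s)$, formed with the parameters of that stage. Call the least of them $\rho_i>0$, and let $\mathscr S$ consist of the thresholds of all stages.

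Choose $M_i$, $\beta_i$ and $k_i$ inductively, in that order.

(a) Take $M_i\ge1$ so large that $Q(Z_i)<1/M_i$ implies $I(Q,\{Z_i,Z_i^c\})>-\log c_{i+1}$. This is possible because $c_i+\delta_i<c_{i+1}$. For $i>1$, require also $M_i\ge M_{i-1}$ and $M_i>8\beta_{i-1}/\rho_{i-1}$.

(b) Take $\beta_i>0$ with $2\beta_iM_i\le2^{-i}$ and $4\beta_i\le2^{-i}\rho_j$ for all $j<i$.

(c) Stage $i$ has $(k+1)2^k-1$ spacings, each between $\varepsilon_i/4$ and $\varepsilon_i=4\beta_i\tau\Delta$. For large $k$ we have $\varepsilon_i\le2^{-k}$. The total length of the spacings is at least $\beta_i\tau kp\ge\kappa_i/k^2$, where $\kappa_i>0$ does not depend on $k$. Take $k_i\ge i$ so large that Lemma 3.1 applies and $\kappa_i(\log2)^2\omega(\ell)\ge i$ for all $\ell\le\varepsilon_i$.

Choice (c) gives assertions (ii) and (iii).

Realise $W_1$, the sets $W_{i+1}\setminus W_i$ and the cells of the $Y_i$ as disjoint closed intervals in $[0,1)$ accumulating only at 1. Let $P$ be uniform within each, and let the point 1 belong to every $Z_i$. On the support of $P$, the kernel of $T_i$ is continuous and bounded by $2^{-i}$. By Tietze's theorem and symmetrisation, the sum extends to a continuous symmetric kernel of compact support with $|h|\le1$. Only measures on the support of $P$ matter in what follows.

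Fix a threshold $r=\beta_i(\gamma+\tau/s)$, and let $D^*$ be the common refinement of $D^1,\dots,D^i$. We claim that

$$T(Q)\ge r,\qquad I(Q,D^*)<-\log s+\Delta/2\tag{3.2}$$

force $Q$ to agree on $D^i$ with some $R_\sigma$ having $s_\sigma=s$.

By (3.1), $T_j(Q)\le4\beta_jQ(Y_j)$ always, and $T_j(Q)\le0$ whenever $Q(Z_j)\ge1/M_j$. Since $-\log s+\Delta/2\le-\log c_i$, (a) gives $T_j(Q)\le0$ for $j<i$. If $Q(Y_i)<1/M_{i+1}$, then (a) and (b) would give

$$T(Q)\le4\beta_i/M_{i+1}+4\sum_{j>i}\beta_j<\rho_i\le r.$$

So $Q(Z_j)\ge Q(Y_i)\ge1/M_j$ for $j>i$, and these $T_j(Q)$ are also non-positive. Thus $\Psi_i(Q)\ge\gamma+\tau/s$, and Lemma 3.1 proves the claim.

Conversely, a measure agreeing with such an $R_\sigma$ on $D^i$ gives no mass to $Z_i$, and hence none to any other $Y_j$. It therefore has $T(Q)=r$. Since $I(R_\sigma)=I(R_\sigma,D^i)=-\log s$, we conclude that

$$I_r=-\log s<1,\qquad I_{r+}\ge I_r+\Delta/2.$$

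This proves $\mathscr S\subset\mathscr E_1$.

For (i) we use the multinomial estimate of Hoeffding (1965). For a fixed partition $D$, the probability that $P_n$ agrees with $Q$ on $D$ is $\exp\{-nI(Q,D)+O(\log n)\}$, uniformly over those $Q$ whose masses on $D$ are multiples of $1/n$. There are only polynomially many such vectors of masses.

The masses of $R_\sigma$ on $D^i$ are rational. When $n$ is a multiple of their common denominator,

$$P(T(P_n)\ge r)\ge\exp\{-nI_r+O(\log n)\}.$$

For infinitely many other $n$, the number $nR_\sigma(W_i)=nc_i/s$ is not an integer. Then $P_n$ cannot satisfy (3.2), and

$$P(T(P_n)\ge r)\le\exp\{-n(I_r+\Delta/2)+O(\log n)\}.$$

Hence the limit does not exist. ∎

## 4. Discussion

An exceptional threshold is a locally maximal value of $T$, so Theorem 1 is a statement of Morse–Sard type. For functions of finitely many variables, Bates and Norton (1996) describe sets of critical values by sums of powers of their gaps. In infinite dimensions the Morse–Sard theorem fails (Kupka (1965)). Here the bound on $I$ takes the place of finite dimension.

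One logarithm in (1.3) comes from the infinite slope of $x\log x$ at zero, in Lemma 2.1. The other comes from the count of local maxima in Lemma 2.5. The example has both features: the masses of $R_\sigma$ vanish on whole cells, and there are exponentially many $R_\sigma$.

Several devices are borrowed. The use of (2.2) to reduce dependence by conditioning follows Montanari (2008) and Raghavendra and Tan (2012). The kernel $\langle\phi_t(x),\phi_t(y)\rangle$ is a Nyström approximation (Williams and Seeger (2001)). Producing local maxima by penalising incompatible cells goes back to Motzkin and Straus (1965).

The results have limitations. For $m\ge3$ the two theorems differ by a factor $\{\log\log(1/\ell)\}^3$, and we do not know whether it can be removed. For $m=2$ they give the best spacing bound, but not a characterisation of the sets that occur. The distribution in Theorem 2 has disconnected support, and the kernel is only shown to be continuous. We leave open the corresponding question for smooth kernels under the uniform distribution on an interval.

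## REFERENCES

[1] BATES, S. M. and NORTON, A. (1996). On sets of critical values in the real line. *Duke Math. J.* **83** 399–413.

[2] EICHELSBACHER, P. and SCHMOCK, U. (2002). Large deviations of U-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 779–797.

[3] GROENEBOOM, P., OOSTERHOFF, J. and RUYMGAART, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7** 553–586.

[4] HOADLEY, A. B. (1967). On the probability of large deviations of functions of several empirical cdf's. *Ann. Math. Statist.* **38** 360–381.

[5] HOEFFDING, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** 369–401.

[6] KUPKA, I. (1965). Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.* **16** 954–957.

[7] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19** 385–403.

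[8] MOTZKIN, T. S. and STRAUS, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17** 533–540.

[9] NIKITIN, YA. YU. and PONIKAROV, E. V. (2001). Rough asymptotics of probabilities of Chernoff type large deviations for von Mises functionals and U-statistics. *Amer. Math. Soc. Transl. Ser. 2* **203** 107–146.

[10] RAGHAVENDRA, P. and TAN, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms* 373–387.

[11] STONE, M. (1974). Large deviations of empirical probability measures. *Ann. Statist.* **2** 362–366.

[12] TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[13] WILLIAMS, C. K. I. and SEEGER, M. (2001). Using the Nyström method to speed up kernel machines. *Adv. Neural Inf. Process. Syst.* **13** 682–688.
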